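# FINITE MINIMIZATION OF ANALYTIC FUNCTIONS WITH AN UNKNOWN AFFINE SYMMETRY

Claude

*Autonomous unpublished manuscript*

Lukšan's finite termination theorem for extended conic functions is extended to all real analytic functions that have a strict local minimizer and whose continuous affine symmetries fix at most a line. The symmetries need not be known. If their generic orbits have codimension $k$ in $R_n$, then with probability one the gradients at $2n+9(k+1)^2$ random points determine a line containing the minimizer, so that one perfect line search remains. No randomized adaptive method can improve the order $n+k^2$. For analytic extended conic functions with $n\ge 6$, the same algorithm needs at most $n+3$ gradients. Exact arithmetic is assumed, and only evaluations are counted.

## 1. INTRODUCTION

An extended conic function has the form

$$F(x)=\varphi(\tilde F(x),l(x)),\tag{1.1}$$

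where $\tilde F$ is a strictly convex quadratic function on $R_n$ and $l$ is linear. This class contains the conic models of Davidon [6] and Sorensen [13]. Lukšan [9, Theorem 2.1] proved that a variable metric method minimizes (1.1) by $n$ perfect line searches in a regular case, provided that the two partial derivatives of $\varphi$ are available and the first is positive. His second method takes $n$ imperfect steps and one perfect step. Further finite algorithms for conic and extended conic functions appear in [10] and [11].

We show that, for analytic functions, finite termination depends only on the symmetry of (1.1). In suitable coordinates that function is invariant under rotations about an axis, and any other connected group of affine symmetries that fixes at most a line can take the place of these rotations.

Throughout, $X\subset R_n$ is open and connected, and $F:X\to R$ is real analytic with gradient $g$ and with a strict local minimizer. Let $\mathfrak a$ be the space of affine vector fields $A(x)=Qx+b$. They act on functions by $(Ah)(x)=\nabla h(x)^TA(x)$ and form a Lie algebra under the commutator. Define

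$$\mathfrak k=\{A\in\mathfrak a: AF=0\},\qquad \mathfrak k(x)=\{A(x):A\in\mathfrak k\},$$

$$k=n-\max_x\dim\mathfrak k(x),\qquad S=\{x\in R_n:\mathfrak k(x)=0\}.\tag{1.2}$$

The affine subspace $S$ contains every strict local minimizer. For (1.1) with $n\ge3$ we have $k\le2$ and $\dim S\le1$.

Section 2 gives an algorithm that finds $S$ with probability one from at most $2n+9(k+1)^2$ gradients. If $\dim S\le1$, one perfect line search then completes the minimization. Section 3 proves that every randomized method needs at least $\max\{n,\,k^2/60-4k\}$ evaluations in the worst case, even on strictly convex polynomials. Section 4 obtains the bound $n+3$ for (1.1) with $n\ge6$, and the bound $O(n)$ for functions of the eigenvalues or singular values of a matrix with an unknown invertible affine parametrization.

Computing a symmetry algebra from sampled derivatives is a known technique; see Kayal [8], Cahill, Mixon and Parshall [5], and Biaggi et al. [1]. These methods solve a linear system. In our setting each gradient supplies one equation, so they need at least $\dim\mathfrak a-\dim\mathfrak k\ge n(n+3)/2$ gradients, whatever $k$ is. We reduce this number by using the fact that $\mathfrak k$ is closed under commutators. Searching among subalgebras is suggested in [5] and is used for fitting orbits in [7]. Our analysis also borrows the description of deformations of subalgebras by cocycles [12], and the stationarity argument of Ådlandsvik and Nenashev in the form given by Blomenhofer and Casarotti [2]. We use standard facts on semialgebraic sets [3] and compact groups [4] freely.

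Unlike [9], we require analyticity and random steps. Moreover, the work between evaluations consists of solving polynomial equations exactly, and we do not claim that it takes polynomial time.

## 2. BASIC METHOD

We use the iterative scheme

$$x_{i+1}=x_i+\alpha_is_i+\xi_i.\tag{2.1}$$

The direction $s_i$ and the steplength $\alpha_i$ are arbitrary and may come from any variable metric method. The random perturbation $\xi_i$ may be arbitrarily small. We require only that every point, including $x_1$, have a conditional density on $X$ given the earlier points. Set $g_i=g(x_i)$, $L_0=\mathfrak a$ and

$$L_i=\{A\in\mathfrak a: g_j^TA(x_j)=0\ \text{ for } 1\le j\le i\}.\tag{2.2}$$

Clearly $\mathfrak k\subset L_i$.

Call a Lie subalgebra of $\mathfrak a$ *isolated in $L_i$* if it lies in $L_i$ and is not a limit of other subalgebras of the same dimension lying in $L_i$. There are finitely many of these, because they are the isolated points of real algebraic subsets of Grassmannians. A subalgebra is *accepted at step $i+1$* if it is isolated in $L_i$ and lies in $L_{i+1}$. Let $S_i$ be the set of common zeros of all fields in the subalgebras accepted up to step $i$.

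**Lemma 2.1.** Every strict local minimizer lies in $S$. In suitable affine coordinates, $\mathfrak k$ is the Lie algebra of a compact connected group $K\subset SO(n)$ which preserves $F$ on a ball $\Omega\subset X$ centred at the origin.

**Proof.** The function $F$ is constant along the trajectories in $X$ of any $A\in\mathfrak k$. Hence $A$ vanishes at every strict local minimizer $x^*$.

Take a closed ball $B\subset X$ about $x^*$ in which $x^*$ is the only minimizer. Choose $\gamma$ strictly between $F(x^*)$ and the minimum of $F$ on the boundary of $B$. No trajectory leaves the compact neighbourhood $C=\{x\in B:F(x)\le\gamma\}$ of $x^*$. The invertible affine maps that preserve $x^*$, $C$ and $F|_C$ form a compact group. Its Lie algebra contains $\mathfrak k$, and equals $\mathfrak k$ by analyticity. Let $K$ be its identity component, move $x^*$ to the origin, and average an inner product over $K$. □

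We use these coordinates in the proofs. The space $\mathcal H=\{EF:E\in\mathfrak a\}$, viewed on $\Omega$, is a $K$-module. Write $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, where $\mathcal H_0$ consists of the invariant functions and $\mathcal H_1$ is the complementary submodule. Let $\mathcal Z$ be the space of cocycles, that is, of linear maps $\psi:\mathfrak k\to\mathcal H$ with

$$\psi([A,B])=A\psi(B)-B\psi(A).\tag{2.3}$$

Each $h\in\mathcal H$ gives a cocycle $\partial h:A\mapsto Ah$, and $\ker\partial=\mathcal H_0$. Define $e_x:\mathcal Z\to\mathfrak k^*$ by $e_x(\psi)(A)=\psi(A)(x)$.

**Lemma 2.2.** If $\ker e_{x_1}\cap\dots\cap\ker e_{x_i}=0$, then $\mathfrak k$ is isolated in $L_i$.

**Proof.** Suppose that it is not, and fix a linear complement $\mathfrak p$ of $\mathfrak k$ in $\mathfrak a$. Then $L_i$ contains subalgebras $\{A+\varepsilon_j\Psi_jA:A\in\mathfrak k\}$, where $0<\varepsilon_j\to0$ and the linear maps $\Psi_j:\mathfrak k\to\mathfrak p$ have norm one. We may assume $\Psi_j\to\Psi$. The map $\psi(A)=(\Psi A)F$ is nonzero, and its values vanish at $x_1,\dots,x_i$. For $A,B\in\mathfrak k$ we have

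$$[A+\varepsilon_j\Psi_jA,\ B+\varepsilon_j\Psi_jB]=C_j+\varepsilon_j\Psi_jC_j$$

with $C_j\in\mathfrak k$ and $C_j\to[A,B]$. Apply both sides to $F$, divide by $\varepsilon_j$ and pass to the limit. This gives (2.3), so $\psi$ is a nonzero element of all the kernels, a contradiction. □

Let $N_0$ be the least $i$ such that the hypothesis of Lemma 2.2 holds for almost all $(x_1,\dots,x_i)$. An analytic matrix function attains its maximal rank almost everywhere, so it does not matter whether the points range over $X$ or over $\Omega$.

The group $K$ acts on $\mathcal Z$ by $(u\psi)(A)=u(\psi(u^{-1}A))$, and $\ker e_{ux}=u\ker e_x$. Define the *rank* of a subspace $\mathcal Y\subset\mathcal Z$ as $\max_x\dim e_x(\mathcal Y)$. The next lemma adapts [2, Lemma 3.2] to reducible modules.

**Lemma 2.3.** If $\mathcal Z\ne0$, there is a submodule $\mathcal Y\subset\mathcal Z$ of rank $c\ge1$ such that

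$$N_0\le\frac{\dim\mathcal Y}{c}+\frac{c-1}{2}.\tag{2.4}$$

**Proof.** Let $T_x\subset\mathcal Z^*$ be the annihilator of $\ker e_x$. Let $d_i$ be the dimension of almost every sum $T_{x_1}+\dots+T_{x_i}$. Then $\delta_i=d_i-d_{i-1}$ is, for almost all points, the codimension in $T_y$ of

$$(T_{x_1}+\dots+T_{x_{i-1}})\cap T_y.\tag{2.5}$$

Thus $\delta_i$ is nonincreasing. If $\delta_i=0$, almost every sum of $i-1$ terms contains almost all $T_y$ and therefore equals $\mathcal Z^*$. Hence $N_0$ is the last index with $\delta_i>0$.

Let $j$ be the largest index in $\{2,\dots,N_0\}$ with $\delta_{j-1}=\delta_j$, or let $j=1$ if there is none. Put $c=\delta_j$. Let $W$ consist of the vectors that lie in almost every sum of $j-1$ terms. It is a submodule, since $K$ preserves Lebesgue measure, and it is contained in almost every such sum.

We claim that (2.5) with $i=j$ equals $W\cap T_y$ for almost all points. This is trivial for $j=1$. For $j\ge2$, the equality $\delta_{j-1}=\delta_j$ shows that (2.5) is unchanged when any one term is dropped. It is therefore unchanged when any one of the points $x_1,\dots,x_{j-1}$ is replaced by almost any other point. Replacing them one at a time proves the claim.

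Modulo $W$, almost every $T_y$ thus has dimension $c$, and almost every sum of $j$ such spaces is direct. The annihilator $\mathcal Y$ of $W$ has rank $c$, and

$$\dim\mathcal Y=jc+\delta_{j+1}+\dots+\delta_{N_0}\ge jc+t(t+1)/2,\qquad t=N_0-j,$$

because the last $t$ terms are distinct positive integers. Finally, $t-t(t+1)/(2c)\le(c-1)/2$, since $(c-t)(c-t-1)\ge0$. □

The main estimate says that a submodule of small rank has small dimension.

**Lemma 2.4.** Let $\mathcal G\subset\mathcal H$ be a submodule, and let $c\ge0$ be the rank of $\partial\mathcal G$. Then

$$\dim\mathcal G\le(k+c+1)\min\{n,\ 4k+2c(c+1)\}.\tag{2.6}$$

In particular, $\dim\mathcal H_0\le4k(k+1)$.

**Proof.** Let $\Phi:\Omega\to\mathcal G^*$ be the evaluation map. It is equivariant, and the orbits in its image have dimension at most $c$.

(a) The maximal rank $\rho$ of $d\Phi$ is at most $k+c$. Through a point of maximal rank take an affine subspace $P$ of dimension $\rho$ complementary to $\ker d\Phi$. By the constant rank theorem, a function in $\mathcal G$ that vanishes on $P\cap\Omega$ vanishes on an open set, and so is zero. Hence restriction to $P\cap\Omega$ is injective on $\mathcal G$. The restriction of $EF$ is determined by the values of $E$ at $\rho+1$ affinely independent points of $P$. It therefore suffices to represent all of $\mathcal G$ by a space of fields whose values at each point span at most $4k+2c(c+1)$ dimensions.

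(b) Let $K_0$ be the kernel of the action of $K$ on $\mathcal G$. Decompose $\mathcal G^*$ into irreducible summands. Since $\Phi$ is analytic and its image spans $\mathcal G^*$, some $\Phi(x)$ has a nonzero component in each summand. The orbit of each component spans its summand. Hence $K/K_0$ acts effectively, by isometries of an invariant metric, on the orbit of $\Phi(x)$. This orbit is connected and has dimension at most $c$, so

$$\dim K/K_0\le c(c+1)/2.$$

Consequently almost all orbits of $K_0$ in $R_n$ have codimension at most $k+c(c+1)/2$.

(c) Averaging over $K_0$, we can write every element of $\mathcal G$ as $EF$ with $E(x)=Qx+b$, where $Q$ lies in the commutant $\mathcal A$ of $K_0$ and $b$ lies in the fixed subspace $V_0$ of $K_0$. Let $\mathcal A_s$ be the set of symmetric matrices in $\mathcal A$. We claim that

$$\dim(\mathcal Ax+V_0)\le4\dim(\mathcal A_sx+V_0).\tag{2.7}$$

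Both spaces split over the isotypic components, and they agree on $V_0$. Any other component is a space of matrices with $r$ rows over the reals, the complex numbers or the quaternions, a division algebra of real dimension $f\le4$. On it, $\mathcal A$ acts by left multiplication by all $r\times r$ matrices, and $\mathcal A_s$ by the Hermitian ones. If the component of $x$ has rank $s$, the two dimensions are $frs$ and $s+fs(s-1)/2+fs(r-s)$. Four times the second is at least $fs+fs(s-1)+fs(r-s)=frs$. This proves (2.7).

The space $\mathcal A_sx+V_0$ consists of gradients at $x$ of $K_0$-invariant functions, so it is normal to the $K_0$-orbit. By (b) and (2.7), $\dim(\mathcal Ax+V_0)\le4k+2c(c+1)$ for almost all $x$, and hence for all $x$ by semicontinuity of rank. □

**Theorem 2.1.** Let $F$ be analytic on $X$ with a strict local minimizer, and consider the scheme (2.1), (2.2). With probability one the following hold.

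(i) Every $S_i$ contains $S$, and hence all strict local minimizers. Every stationary point of the restriction of $F$ to $S_i\cap X$ is a critical point of $F$.

(ii) The algebra $\mathfrak k$ is accepted, and so $S_i=S$, at some step

$$i\le\tfrac32n+(k+1)\sqrt{2n}+8(k+1)^2\le2n+9(k+1)^2.\tag{2.8}$$

**Proof.** (a) A subalgebra not contained in $\mathfrak k$ contains a field $A$ for which $AF$ vanishes only on a null set. The finitely many subalgebras isolated in $L_i$ are fixed before $x_{i+1}$ is drawn. Thus, almost surely, all accepted subalgebras lie in $\mathfrak k$, and $S\subset S_i$.

In the coordinates of Lemma 2.1, an accepted field is $Qx$ with $Q$ skew-symmetric, and $S_i$ is a linear subspace. Differentiating $g(x)^TQx=0$ at a point $x\in S_i\cap X$ gives $Qg(x)=0$. Hence $g(x)\in S_i$, which proves (i).

(b) By Lemma 2.2, $\mathfrak k$ is almost surely accepted at step $N_0+1$. If $\mathcal Z=0$, then $N_0=0$. Otherwise take $\mathcal Y$ and $c$ from Lemma 2.3.

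By (2.3), the infinitesimal action of $B\in\mathfrak k$ sends $\psi$ to $-\partial(\psi(B))$. Since $K$ is compact and connected, it follows that

$$\mathcal Y=\partial\mathcal G\oplus\mathcal Y_0,\tag{2.9}$$

where $\mathcal G\subset\mathcal H_1$ is a submodule and the cocycles in $\mathcal Y_0$ take values in $\mathcal H_0$. By (2.3), the latter cocycles vanish on $[\mathfrak k,\mathfrak k]$. The same decomposition applies to $\mathcal Z$ itself.

(c) We show that $c\le n$. By (2.9), every functional in $e_x(\mathcal Y)$ vanishes on $\{A\in[\mathfrak k,\mathfrak k]:A(x)=0\}$. The codimension of this subspace in $\mathfrak k$ is at most $n-k+\dim\mathfrak z$, where $\mathfrak z$ is the centre of $\mathfrak k$. Decompose $R_n$ into irreducible summands. There are at most $k$ of them, since the squared norms of the components are independent invariants. By Schur's lemma, the image of $\mathfrak z$ on each summand has dimension at most one. Thus $\dim\mathfrak z\le k$.

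(d) Let $c_0\le c$ be the rank of $\mathcal Y_0$. Near a point where this rank is attained, the functionals in $e_x(\mathcal Y_0)$ are determined by their values on suitable fixed $A_1,\dots,A_{c_0}\in\mathfrak k$. By analyticity, $\psi\mapsto(\psi(A_1),\dots,\psi(A_{c_0}))$ is injective on $\mathcal Y_0$. Hence $\dim\mathcal Y_0\le c\dim\mathcal H_0\le4ck(k+1)$.

(e) If $\mathcal G\ne0$, the rank $c_1$ of $\partial\mathcal G$ satisfies $1\le c_1\le c$. Put $w=\min\{n,4k+2c_1(c_1+1)\}$. Considering the cases $c_1\le\sqrt{n/2}$ and $c_1>\sqrt{n/2}$ separately, we get $w/c_1\le4k+2+\sqrt{2n}$. Lemma 2.4 gives

$$\dim\mathcal G/c\le w+(k+1)w/c_1\le n+(k+1)(4k+2+\sqrt{2n}).$$

Substituting (c), (d) and (e) into (2.4), we obtain

$$N_0+1\le\tfrac{3n+1}{2}+(k+1)(8k+2+\sqrt{2n}).$$

This implies (2.8), since $(k+1)\sqrt{2n}\le n/2+(k+1)^2$. □

For functions with $\dim S\le1$ we arrive at the following algorithm.

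**Algorithm 2.1.**

*Step 1:* Set $L:=\mathfrak a$ and $\tilde S:=R_n$.

*Step 2:* Compute the finite list of subalgebras isolated in $L$, for example by quantifier elimination.

*Step 3:* Draw the next point $x$ of the scheme (2.1), compute $g(x)$, and set $L:=\{A\in L:g(x)^TA(x)=0\}$.

*Step 4:* For each listed subalgebra that still lies in $L$, intersect $\tilde S$ with the common zero set of its fields.

*Step 5:* If $\dim\tilde S>1$, go to Step 2. If $\tilde S$ is a point, return it. Otherwise return the result of a perfect line search on $\tilde S\cap X$.

The algorithm does not need to know $k$, and before Step 5 it uses only the directions of the gradients. If $F$ has a single critical point, as is assumed in [9], then by Theorem 2.1 any stationary point on the final line is the minimizer. If $F$ has several critical points and a unique global minimizer, a global line search finds it. If it is known only that $\dim S\le m$, we stop when $\dim\tilde S\le m$. The same number of gradients then reduces the problem to at most $m$ variables.

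## 3. OPTIMALITY OF THE NUMBER OF EVALUATIONS

In this section a *method* chooses $N$ points successively, receives the value and the gradient at each, and then names a line. Every choice is a Borel function of the *history*, which consists of a random seed and the earlier answers. We may assume that the points are distinct.

We let $F$ depend on a random parameter $\theta$ that is independent of the seed and has a density on an open semialgebraic set $\Theta_0$. Each question will be a rational map of $\theta$ without poles in $\Theta_0$. Let $\Theta_i$ be the set of parameters that give the observed answers to the first $i$ questions.

**Lemma 3.1.** For almost every history of $i$ questions, the following hold with conditional probability one.

(i) Near $\theta$, the set $\Theta_i$ is an analytic manifold whose tangent space is the common kernel of the differentials of the $i$ questions.

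(ii) A given semialgebraic condition that holds at $\theta$ holds near $\theta$ in $\Theta_i$, and a given semialgebraic function on $\Theta_i$ is $C^1$ near $\theta$. The condition and the function may depend on the history.

**Proof.** We show by induction that the conditional law is carried by the part of $\Theta_i$ described in (i) and is absolutely continuous there. On that part, the next question has locally constant rank outside a null set. It is therefore a coordinate projection in each of countably many charts, and Fubini's theorem gives the induction step. The exceptional points in (ii) lie in a nowhere dense semialgebraic subset of $\Theta_i$, which is null in every chart. □

We now construct the difficult functions. Let $p\ge96$, and let the circle act on $R_{2p}=\mathbb C^p$ by $\zeta_a\mapsto\omega^a\zeta_a$, where $|\omega|=1$ and $1\le a\le p$. Let $\mathcal P$ be the space of real invariant polynomials of degree at most $2D$.

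For $D$ large enough, depending only on $p$ and $N$, this space has the following interpolation property. At any $N$ or fewer points with distinct orbits and trivial stabilizers, its members take arbitrary values and arbitrary gradients normal to the orbits. Indeed, a finite set of generators of the invariant polynomials separates orbits. At a point with trivial stabilizer, the slice theorem provides smooth invariant functions with any normal gradient. Polynomial approximation and averaging then show that the gradients of the generators span the normal space. Hermite interpolation of degree $2N-1$ in the generators gives the property.

Let $\theta=(T,\phi)$ and $F(x)=\phi(Tx)$. Here $T$ is an invertible affine map, and $\phi$ lies in a ball of $\mathcal P$ about $|\zeta|^2+|\zeta|^{2D}$ so small that all its members are strongly convex.

We use homogeneous coordinates of length $\nu=2p+1$, with last unit vector $e$. Points have last coordinate $1$ and gradients have last coordinate $0$. Brackets now denote matrix commutators. If $J$ generates the circle action, then $F$ is invariant under $\exp(tA)$, where $A=T^{-1}JT$. The matrix $A$ has the simple eigenvalues $a\sqrt{-1}$, $-p\le a\le p$. Its kernel is spanned by the minimizer $y=T^{-1}e$. A hat will denote coordinates in an eigenbasis of $A$, indexed by $a$.

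Besides evaluations, we allow auxiliary questions that return $u^TAv$ for chosen vectors $u,v$. Let $M$ be the span of the following matrices:

- $x_jg_j^T$ for each evaluation;
- $vu^T$ for each auxiliary question;
- $ve^T$ for all $v\in R_\nu$.

The space $M$ is determined by the history, and after $i$ questions $\dim M\le i+\nu$. We speak of the *regular case* if the points evaluated so far have distinct orbits and trivial stabilizers under $\exp(tA)$, $t\in R/2\pi\mathbb Z$.

We describe the tangent space of $\Theta_i$ in the regular case. Write $\dot T=TE$ with $e^TE=0$. Then

$$\dot A=[A,E],\qquad\dot y=-Ey,\qquad\dot F(x)=g(x)^TEx+\dot\phi(Tx).$$

Since $g(x)^TAx=0$ identically, the derivative of $g(x)^TEx$ along $Ax$ is $-g(x)^T[A,E]x$. By the interpolation property, $\dot\phi$ can be chosen to annul $\dot F$ and its gradient at all evaluated points exactly when $g_j^T[A,E]x_j=0$ for all $j$. Also, for an arbitrary matrix $E$, the condition $e^T[A,E]=0$ means that $e^TE$ is a multiple of $e^T$. Thus the admissible matrices $E$, together with $I$, span

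$$\mathcal E=\{E:\operatorname{tr}(Z[A,E])=0\ \text{ for all }Z\in M\}.$$

With respect to the pairing $\operatorname{tr}(RE)$,

$$\mathcal E^\perp=\{[Z,A]:Z\in M\}.\tag{3.1}$$

**Lemma 3.2.** Let $\dim M\le d$ and $s=\lfloor2d/\nu\rfloor+6$. Almost surely in the regular case, every $Z\in M$ with $\operatorname{rank}[Z,A]\le2$ satisfies $\operatorname{rank}(Z-\lambda I)<s$ for some $\lambda\in\mathbb C$.

**Proof.** Consider the semialgebraic set of all matrices $A$ for which the assertion fails. By the Jordan form, the centralizer of $Z$ has dimension at most $\nu\max_\lambda\dim\ker(Z-\lambda I)$. For a violating $Z$, this is at most $\nu(\nu-s)$. Choosing first $Z$, then $[Z,A]$, and then $A$, we see that the set has dimension at most

$$d+4\nu+\nu(\nu-s)<\nu^2-\nu-d.$$

On the other hand, the map $\theta\mapsto A$ on $\Theta_i$ has rank $\dim[A,\mathcal E]\ge\nu^2-\nu-d$. So the assertion cannot fail throughout a neighbourhood of $\theta$, and Lemma 3.1 applies. □

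**Lemma 3.3.** After at most $p^2/3-\nu$ questions, almost surely in the regular case, the map $\theta\mapsto y$ on $\Theta_i$ has rank greater than $p$ at $\theta$.

**Proof.** The rank is $\dim\mathcal Ey-1$. It is initially $2p$, and each question lowers it by at most one. It therefore suffices to exclude rank exactly $p$ at each stage.

Suppose that the rank is $p$. The vectors $u$ orthogonal to $\mathcal Ey$ form a space of dimension $p$. By (3.1), each $yu^T$ equals $[Z,A]$ for some $Z\in M$. Hence

$$M'=\{Z\in M:[Z,A]=yu^T\text{ for some }u\}$$

has dimension at least $p$. For $Z\in M'$, the matrix $\hat Z$ is diagonal outside row $0$.

Let $q$ be the real dimension of the space of vectors $(\hat Z_{aa})_{a\ne0}$, $Z\in M'$. Since $\hat Z_{-a,-a}=\overline{\hat Z_{aa}}$, its complex span has dimension $q$ too. A generic member therefore has at least $q$ distinct entries, and these are eigenvalues of $Z$. Thus $\operatorname{rank}(Z-\lambda I)\ge q-1$ for all $\lambda$. Lemma 3.2 with $d=p^2/3$ gives $q\le p/3+6$.

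The members of $M'$ whose entries $\hat Z_{aa}$, $a\ne0$, all vanish have the form $yv^T$. Consequently

$$\dim\{v:yv^T\in M\}\ge2p/3-6.$$

By Lemma 3.1, this inequality almost surely holds for all nearby parameters in $\Theta_i$, with the same $M$. Since the rank is $p$, their vectors $y$ include $p+1$ linearly independent ones. Hence $\dim M\ge(p+1)(2p/3-6)>p^2/3$, a contradiction. □

A method could learn much more by evaluating two points of one orbit. The next lemma is used to show that it cannot find such a pair.

**Lemma 3.4.** Let $\omega\in\mathbb C\setminus\{0,1\}$, and let $b_1,\dots,b_s$ be distinct positive integers. The matrix with entries $(\omega^a-\omega^{b_j})/(a-b_j)$, where $1\le j\le s$ and $-2s\le a\le-1$, has rank $s$.

**Proof.** Take a vanishing combination of the rows with coefficients $\gamma_j$, and multiply it by $\prod_j(a-b_j)$. We get $\omega^aP_1(a)-P_2(a)=0$ at $2s$ consecutive integers, where both polynomials have degree less than $s$ and $P_1(a)=\sum_j\gamma_j\prod_{h\ne j}(a-b_h)$. The left side solves the linear recurrence with characteristic polynomial $(z-\omega)^s(z-1)^s$, so it vanishes at all integers. Hence $P_1=0$, and all $\gamma_j$ are zero. □

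**Theorem 3.1.** Let $n\ge2$ and $1\le k\le n$. Consider the strictly convex polynomials on $R_n$ that have a minimizer, for which the codimension in (1.2) is at most $k$ and $S$ is a point. If, for each of them, a method with $N$ evaluations names a line through the minimizer with positive probability, then

$$N\ge\max\{n,\ k^2/60-4k\}.\tag{3.2}$$

**Proof.** When (3.2) fails, we exhibit a random function in the class on which the method almost surely fails. By Fubini's theorem this suffices.

(a) Let $1\le N<n$. Take a random strictly convex quadratic function, with Hessian $G$ and minimizer $x^*$. Let $W_i$ be the span of $x_j-x_1$, $j\le i$. Suppose that $x^*\notin x_1+W_i$, which almost surely holds for $i=1$.

Adding $\frac\varepsilon2(x-x_1)^T\Delta(x-x_1)$, with $\Delta$ symmetric and $\Delta W_i=0$, preserves the first $i$ answers. It moves $x^*$ with velocity $-G^{-1}\Delta(x^*-x_1)$. These velocities fill $G^{-1}W_i^\perp$, which is a complement of $W_i$. For $i<N$ the subspace $W_{i+1}$ is proper, so Lemma 3.1 gives $x^*\notin x_1+W_{i+1}$ almost surely. For $i=N$ the velocities fill at least two dimensions, so $x^*$ almost surely lies off the named line.

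(b) Let $N<k^2/60-4k$ and put $p=\lfloor k/2\rfloor-1$. Then $p\ge96$ and

$$5N+16\nu\le p^2/3.\tag{3.3}$$

Take the random function constructed above and add the squared norm of the remaining $n-2p\ge2$ variables. The sum belongs to the class, since the codimension in (1.2) is at most $2p$ and $S$ is a point. The added term is known, so it suffices to consider methods in $R_{2p}$.

(c) We show that the regular case almost surely persists. Suppose that it is first violated by $x=x_i$, and condition on the history before this evaluation. Then $Ux=x_j$ for some $j\le i$, where $U=\exp(tA)$ and $\omega=\exp(t\sqrt{-1})\ne1$. This condition is semialgebraic in $(\theta,\omega)$. By semialgebraic choice and Lemma 3.1, it almost surely holds near $\theta$ in $\Theta_{i-1}$, with $t$ a $C^1$ function. Differentiation gives

$$[U,E]x+\dot t\,Ax_j=0.$$

Choose a real vector $u$ orthogonal to $Ax_j$ such that the row $u^T$ has coordinates $\hat u_a\ne0$ for all $a\ne0$. This is possible because each equation $\hat u_a=0$ has real codimension two. Then $\operatorname{tr}([xu^T,U]E)=u^T[U,E]x=0$ for all $E\in\mathcal E$. By (3.1), there is $Z\in M$ with $[Z,A]=[xu^T,U]$. This commutator has rank at most two, and

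$$\sqrt{-1}\,\hat Z_{ba}=\hat x_b\,\hat u_a\,\frac{\omega^a-\omega^b}{a-b}\qquad(a\ne b).$$

Put $d=N+\nu$ and $s=\lfloor2d/\nu\rfloor+6$. By (3.3), $2s\le p$. By Lemma 3.2, the block of $\hat Z$ with $b>0>a$ has rank less than $s$. By Lemma 3.4, fewer than $s$ of the coordinates $\hat x_b$ with $b>0$ are nonzero. The same holds for $b<0$ because $x$ is real, and $\hat x_0\ne0$ because $e^Tx=1$. Hence $x,Ax,\dots,A^{2s-2}x$ span an invariant subspace containing $y$.

For this fixed $i$, consider a second method. It makes the same first $i-1$ evaluations and then computes $Ax,\dots,A^{2s-1}x$ by at most $(2s-1)\nu\le4d+11\nu$ auxiliary questions. By (3.3), it asks at most $p^2/3-\nu$ questions in all. On the event under consideration it remains in the regular case. Yet its answers determine $A$ on a subspace containing $y$, so all parameters consistent with them have the same $y$. By Lemma 3.3, the event has probability zero.

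(d) The original method thus almost surely ends in the regular case. By Lemma 3.3, the map $\theta\mapsto y$ on $\Theta_N$ has rank greater than one. By Lemma 3.1, $y$ almost surely lies off the named line. □

Since $n\ge k$, inequality (3.2) implies $N\ge\max\{n,k^2/300\}$. Theorems 2.1 and 3.1 therefore show that the optimal number of evaluations before one perfect line search is $\Theta(n+k^2)$, uniformly in $n\ge2$ and $1\le k\le n$.

## 4. SPECIAL CLASSES OF FUNCTIONS

For extended conic functions, Lemma 2.3 gives a sharper count than (2.8).

**Theorem 4.1.** Let $n\ge6$, and let $F$ be an analytic function of the form (1.1) with a strict local minimizer. With probability one, Algorithm 2.1 leaves its loop after at most $n+3$ gradient evaluations.

**Proof.** The rotations preserving $\tilde F$ and $l$ give a subalgebra of $\mathfrak k$ that is isomorphic to $\mathfrak{so}(n-1)$ and vanishes on a line. In the coordinates of Lemma 2.1, it is therefore the full algebra of rotations about that line. Since $\mathfrak{so}(n)/\mathfrak{so}(n-1)$ is an irreducible module, $K=SO(p)$ with $p=n-1$ or $p=n$.

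Write $x=(y,z)$ with $y\in R_p$, where $z$ is absent if $p=n$. For $y\ne0$ the gradient is $(\alpha y,\beta)$, with invariant functions $\alpha$ and $\beta$. Modulo invariant functions, $\mathcal H$ is spanned by $\alpha q(y)$, with $q$ a traceless quadratic form, and by $\alpha y_a$, $\alpha zy_a$ and $\beta y_a$. Since $[\mathfrak k,\mathfrak k]=\mathfrak k$, the decomposition (2.9) gives $\mathcal Z=\partial\mathcal H_1$. Thus

$$\dim\mathcal Z\le\tfrac12(p-1)(p+2)+(2(n-p)+1)p.$$

For any submodule $\mathcal Y$ and $y\ne0$, the image $e_x(\mathcal Y)$ is a subspace of the cotangent space of the orbit, and it is invariant under the stabilizer $SO(p-1)$. This stabilizer acts irreducibly, so every nonzero submodule has rank $p-1$. Lemma 2.3 yields

$$N_0\le p+(2(n-p)+1)\frac{p}{p-1}.$$

The right side equals $n+2+3/(n-2)$ for $p=n-1$, and $n+1+1/(n-1)$ for $p=n$. Both numbers are less than $n+3$, so $N_0+1\le n+3$. □

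Neither the derivatives of $\varphi$ nor any condition on their signs is used here.

We finish with two larger classes on which the count remains linear in $n$. As before, $F$ is assumed to be analytic with a strict local minimizer. First, let $x\mapsto(B(x),l(x))$ be an unknown invertible affine map, where $B(x)$ is a $p\times r$ matrix, $p\ge\max\{r,2\}$ and $n=pr+1$. Let

$$F(x)=\varphi(\sigma_1(B(x)),\dots,\sigma_r(B(x)),l(x)),\tag{4.1}$$

where the $\sigma_j$ are the singular values and $\varphi$ is unknown. For $r=1$ this is the class (1.1). The function (4.1) is invariant under $SO(p)\times SO(r)$, so $\dim S\le1$. The singular value decomposition gives $k\le r+1\le\sqrt n+1$.

Second, let $B$ be an unknown invertible affine map of $R_n$ onto the symmetric matrices of order $r\ge2$, so that $n=r(r+1)/2$. Let

$$F(x)=\varphi(\lambda_1(B(x)),\dots,\lambda_r(B(x))),\tag{4.2}$$

where the $\lambda_j$ are the eigenvalues. Invariance under conjugation by $SO(r)$ gives $\dim S\le1$ and $k\le r\le\sqrt{2n}$.

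For $r\ge4$, both classes contain functions that are not extended conic. Along any line the gradients of (1.1) span at most three dimensions, whereas those of $\operatorname{tr}\big((B^TB)^2\big)$ span four along the line of diagonal matrices with entries $1+t,\dots,r+t$. By Theorem 2.1, with probability one $O(n)$ gradients nevertheless reduce the minimization of (4.1) or (4.2) to a single perfect line search.
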